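\documentclass[10pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dent}{\mathsf{h}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}

\title{Maximum entropy with exact moments via the dichotomized Gaussian:\\ the sharp loss and its computational optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dichotomized Gaussian, obtained by thresholding a multivariate normal, is a standard substitute for the maximum entropy (Ising) model with the same means and pairwise moments. We determine how much entropy the substitution can lose, and prove that no efficient substitute is better in the worst case. For unbiased variables the loss is at most
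$\kappa=h(\frac12+\frac1{\sqrt{2\pi}})=0.4723\ldots$
bits per variable, in every dimension and for every correlation matrix. Unless NP = RP, no polynomial-time sampler for these moments guarantees a smaller constant. We find the sharp constant for every bias as well.

Consequently there is a computational threshold at entropy rate $\kappa$. Above it, the dichotomized Gaussian has a constant fraction of the maximum entropy. Below it, no efficient sampler guarantees any constant fraction, although matching the moments is easy. We also give an entropy functional with the best worst-case error possible in polynomial time on these moments, and prove that pairwise correlations account for a constant fraction of the multi-information of every unbiased dichotomized Gaussian.
\end{abstract}

\section{Introduction}

\textbf{Maximum entropy with exact moments} Suppose we know the means and pairwise moments of $n$ binary variables. The prescription of \citet{jaynes} is to model them by the distribution of largest entropy consistent with this knowledge. That distribution is an Ising model, or a limit of Ising models, and it is hard to fit and to sample. A common alternative is to fit a Gaussian vector whose thresholded coordinates have the required moments. When such a vector exists, it is found one pair of coordinates at a time, and sampling is immediate. The resulting \emph{dichotomized Gaussian} is, at threshold zero, the rounding distribution of \citet{gw}. In numerical experiments its entropy is often close to the maximum \citep{bb,macke09}.

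\citet{lr} proposed to study this phenomenon as an approximation problem. They add independent noise to the Gaussian before taking signs. This gives entropy $\Omega(n)$, and the moments are preserved up to constant factors. The entropy in their analysis is supplied by the added noise. The comparison made in the experiments is a different one: between an arbitrary dichotomized Gaussian and the Ising model with \emph{exactly the same} moments. So we ask:

\emph{How much entropy can the dichotomized Gaussian lose, and can any efficient sampler lose less?}

We answer both parts. For unbiased variables the worst-case loss is $\kappa=0.4723\ldots$ bits per variable, and improving this constant is NP-hard under randomized reductions. In the hard instances the dichotomized Gaussian has entropy rate near $0$, the Ising model has entropy rate near $\kappa$, and efficient samplers can recover almost none of the difference.

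\textbf{Entropy functionals} Variational methods replace the maximum entropy, as a function of the moments, by a tractable expression such as the Bethe or log-determinant entropy \citep{wj}. Our results determine how accurate any such expression can be on the moments of dichotomized Gaussians. A ratio of two determinants locates the maximum entropy in an interval of length essentially $\kappa n$. No polynomial-time method achieves a smaller constant unless NP = RP.

\section{Statements of results and prior work}

Entropies are in bits, $\log$ has base two, $h$ is the binary entropy function, and $\sign(0)=1$. A correlation matrix is a positive semidefinite matrix with unit diagonal. For an $n\times n$ correlation matrix $\Sigma$ and thresholds $\theta\in\R^n$, let $\mu_{\Sigma,\theta}$ be the law of
\[
X_i=\sign(G_i-\theta_i),\qquad G\sim\N(0,\Sigma).
\]
Let $C=\Cov(X)$. Let $H^*(\Sigma,\theta)$ be the largest entropy of a distribution on $\{-1,1\}^n$ with the same means and covariance as $X$.

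Algorithms receive $(\Sigma,\theta)$, which is a reparametrization of the moments. For example, when $\theta=0$ we have $\Sigma_{ij}=\sin(\pi C_{ij}/2)$.

\begin{defn}
For $w\in[0,1]$ let $\phi(w)=h\big(\frac{1+\sqrt w}2\big)$. For $\theta\in\R$ and $g\sim\N(0,1)$ let
\[
m(\theta)=\E\sign(g-\theta),\qquad
c(\theta)=\E[g\sign(g-\theta)]=\sqrt{2/\pi}\,e^{-\theta^2/2},\qquad
\kappa(\theta)=\phi\big(m(\theta)^2+c(\theta)^2\big).
\]
In particular, $\kappa(0)=\phi(2/\pi)=0.4723\ldots$
\end{defn}

\textbf{The loss of the dichotomized Gaussian} Our upper bound makes no assumption on the correlations.

\begin{thm}[Entropy loss]\label{t:upper}
For every $\Sigma$ and $\theta$,
\[
H(\mu_{\Sigma,\theta})\ \ge\ H^*(\Sigma,\theta)-\sum_{i=1}^n\kappa(\theta_i).
\]
Moreover, for every fixed $\epsilon>0$ one can compute in polynomial time a number $\tilde H$ such that
\[
\tilde H\le H(\mu_{\Sigma,\theta})\le H^*(\Sigma,\theta)\le\tilde H+\sum_i\kappa(\theta_i)+\epsilon n .
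\]
\end{thm}

When correlations are weak, a more informative quantity is the multi-information, which for unbiased variables is $n-H$. The fraction of it explained by pairwise moments is the statistic used by \citet{schneidman}. For dichotomized Gaussians this fraction is bounded below, independently of the dimension.

\begin{thm}[Multi-information]\label{t:multi}
There is an absolute constant $K_0$ such that, for every $\Sigma$,
\[
n-H^*(\Sigma,0)\ \le\ n-H(\mu_{\Sigma,0})\ \le\ K_0\big(n-H^*(\Sigma,0)\big).
\]
\end{thm}

The closest earlier theorem is that of \citet{lr}. It applies to the signs of $\N(0,\Sigma+\beta I)$ with $\beta\ge3^{-1/2}$, and the entropy it guarantees is below $n/25$. \citet{bb} and \citet{macke09} compare the two models numerically, and \citet{macke11} analyze homogeneous populations. \citet{albanna} study the range of entropies of arbitrary distributions with given pairwise moments. \citet{lv} give a maximum entropy interpretation of the Gaussian measure before signs are taken.

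\textbf{Optimality among efficient algorithms} For the lower bound all thresholds equal one number $\theta$. The bound tolerates errors in the moments. Call a distribution $\nu$ on $\{-1,1\}^n$ \emph{$\delta$-accurate} if
\[
\big\|\E_{x\sim\nu}(x-m(\theta)\one)(x-m(\theta)\one)^\top-C\big\|_{\mathrm{tr}}\le\delta n ,
\]
where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. A distribution with the exact moments is $0$-accurate.

\begin{thm}[Main, hardness]\label{t:hard}
Fix a rational $\theta$ and $0<\epsilon<\kappa(\theta)/2$. There is $\delta>0$ such that, unless NP = RP, no randomized polynomial-time algorithm does either of the following.
\begin{enumerate}
\item[(a)] Given $\Sigma$, distinguish $H^*(\Sigma,\theta)\ge(\kappa(\theta)-\epsilon)n$ from $H^*(\Sigma,\theta)\le\epsilon n$.
\item[(b)] Given $\Sigma$ with $H^*(\Sigma,\theta)\ge(\kappa(\theta)-\epsilon)n$, sample from a $\delta$-accurate distribution of entropy greater than $\epsilon n$.
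\end{enumerate}
\end{thm}

Write $\kappa=\kappa(\theta)$ and assume NP $\ne$ RP. Theorems \ref{t:upper} and \ref{t:hard} give three sharp statements.
\begin{itemize}
\item The best additive entropy loss that an efficient sampler can guarantee is $\kappa$ per variable, and the dichotomized Gaussian attains it.
\item Under the promise $H^*\ge\alpha n$ with $\alpha>\kappa$, the dichotomized Gaussian has entropy at least $(1-\kappa/\alpha)H^*$. For $\alpha<\kappa$, no efficient sampler for the moments guarantees a constant fraction of $H^*$.
\item $H^*$ can be estimated efficiently to within $\pm(\kappa/2+\epsilon)n$, but not to within $\pm(\kappa/2-\epsilon)n$. It also cannot be estimated to within any constant factor.
\end{itemize}

The reductions of \citet{bgs}, \citet{montanari} and \citet{sv} concern maximum entropy computations at high precision. \citet{kurkin} and \citet{crognaletti} recently proved that matching a list of realizable moments is hard at constant accuracy. In their instances the difficulty is to produce any distribution with the given moments. In ours the input describes such a distribution, and the difficulty lies only in the entropy.

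The proof of Theorem \ref{t:hard} borrows two tools. One is the encoding of smooth Label Cover \citep{khot} by a subspace, due to \citet{grsw} and \citet{brs}. The other is zero knowledge, which lets the reduction compute the moments of a witness it does not know. We use a small gadget in the style of \citet{kilian} and \citet{dfkns}; see \citet{gos} for general zero-knowledge PCPs. \citet{bg} used simulatable proofs in a similar way for the quantum marginal problem. What we add is the passage from such subspaces to a sharp gap in entropy.

\section{Maximum entropy principles with exact moments}

The idea behind Theorem \ref{t:upper} is to attach an artificial Gaussian input to any competing distribution, with the same joint covariance as the true one. We show that this input carries at most $H(X)$ bits about the competitor, and leaves at most $\kappa(\theta_i)$ bits of uncertainty in coordinate $i$. The second claim is a one-dimensional fact.

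\begin{lem}\label{l:scalar}
Let $x\in\{-1,1\}$ and $y\in\R$ be random variables with $\E y=0$ and $\E y^2=1$. Then
$H(x\mid y)\le\phi\big((\E x)^2+(\E xy)^2\big)$.
\end{lem}
\begin{proof}
The expansion $\phi(w)=1-\frac1{\ln2}\sum_{k\ge1}\frac{w^k}{2k(2k-1)}$ shows that $\phi$ is concave and decreasing. With $p=\E[x\mid y]$ we have $H(x\mid y)=\E\phi(p^2)\le\phi(\E p^2)$. Since $1$ and $y$ are orthonormal, $\E p^2\ge(\E p)^2+(\E py)^2=(\E x)^2+(\E xy)^2$.
\end{proof}

Let $m_i=m(\theta_i)$, $c_i=c(\theta_i)$ and $\Lambda=\mathrm{diag}(c_i)$. Write $G=\Sigma^{1/2}Z$ with $Z\sim\N(0,I)$. As $X_i$ depends only on $G_i$, we have $\Cov(X,Z)=\Lambda\Sigma^{1/2}$. Therefore
\begin{equation}\label{e:bussgang}
C-\Lambda\Sigma\Lambda=\Cov(X-\Lambda G)\succeq0 .
\end{equation}
For $s>0$, our entropy functional is
\[
\tilde H_s=\frac12\log\frac{\det(C+sI)}{\det(C-\Lambda\Sigma\Lambda+sI)} .
\]
To interpret it, let $\bar X=X-\E X+\sqrt s\,\xi$ with $\xi\sim\N(0,I)$ independent, and regress $Z$ on $\bar X$:
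\[
Z=A\bar X+W,\qquad A=\Sigma^{1/2}\Lambda(C+sI)^{-1}.
\]
Then $W$ is uncorrelated with $\bar X$ and has covariance $S=I-A(C+sI)A^\top$. Sylvester's determinant identity gives $\tilde H_s=-\frac12\log\det S$. We write $\dent$ for differential entropy.

The next lemma is the known linearization bound for quantized Gaussian channels \citep{mn}. It and Lemma \ref{l:upper} use the two sides of the Gaussian saddle point for mutual information \citep{dc}.

\begin{lem}\label{l:lower}
$H(X)\ge\tilde H_s$.
\end{lem}
\begin{proof}
By data processing, $H(X)\ge I(Z;\bar X)=\dent(Z)-\dent(W\mid\bar X)\ge\dent(Z)-\dent(W)$. The Gaussian maximizes entropy for a given covariance, so this is at least $-\frac12\log\det S$.
\end{proof}

\begin{lem}\label{l:upper}
If $X'\in\{-1,1\}^n$ has the same means and covariance as $X$, then
\[
H(X')\le\tilde H_s+\sum_i\phi\big(m_i^2+(c_i-\sqrt s)_+^2\big).
\]
\end{lem}
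\begin{proof}
Take $\xi'\sim\N(0,I)$ and $W'\sim\N(0,S)$, independent of each other and of $X'$. Set
\[
\bar X'=X'-\E X'+\sqrt s\,\xi',\qquad Z'=A\bar X'+W',\qquad G'=\Sigma^{1/2}Z' .
\]
The pair $(\bar X',Z')$ is centered and has the same covariance as $(\bar X,Z)$. In particular $\Cov(Z')=I$, so
\[
I(X';Z')\le I(\bar X';Z')=\dent(Z')-\dent(W')\le-\tfrac12\log\det S=\tilde H_s .
\]
Also $G'_i$ has variance one and $\E\bar X'_iG'_i=c_i$. By Cauchy--Schwarz, $\E X'_iG'_i\ge c_i-\sqrt s$. Lemma \ref{l:scalar} now gives
\[
H(X'\mid Z')\le\sum_iH(X'_i\mid G'_i)\le\sum_i\phi\big(m_i^2+(c_i-\sqrt s)_+^2\big).
\]
Add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Combine Lemmas \ref{l:lower} and \ref{l:upper} and let $s\to0$ to get the first claim.

For the second, uniform continuity of $\phi$ gives $s=s(\epsilon)$ for which the sum in Lemma \ref{l:upper} is at most $\sum_i\kappa(\theta_i)+\epsilon n/2$. The two matrices in $\tilde H_s$ have all eigenvalues at least $s$, and their entries are given by Gaussian integrals in at most two dimensions. Computing the entries to inverse polynomial accuracy yields $\tilde H\in[\tilde H_s-\epsilon n/2,\tilde H_s]$.
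\end{proof}

\textbf{The multi-information} We prove Theorem \ref{t:multi} by comparing both sides with one function of the spectrum of $\Sigma$. Let $U$ be the uniform distribution on the cube. We use two known facts, with absolute constants $K_1,K_2\ge1$.
\begin{enumerate}
\item[(i)] If $J$ is symmetric with zero diagonal and $\|J\|\le1/K_1$, then $\ln\E_{x\sim U}e^{x^\top Jx}\le K_1\|J\|_F^2$. This is the moment generating function form of the Hanson--Wright inequality \citep{rv13}.
\item[(ii)] If a random vector has independent coordinates with densities at most $1$, its orthogonal projection onto any $k$-dimensional subspace has density at most $K_2^k$ \citep[Theorem 1.1]{rv15}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{t:multi}]
The left inequality is trivial. In this proof divergences are in nats, so $\KL(\nu\|U)=(n-H(\nu))\ln2$. Let $f(t)=t^2/2$ for $|t|\le1$ and $f(t)=|t|-1/2$ otherwise. With $\lambda_j$ the eigenvalues of $\Sigma$, put $\Delta=\sum_jf(\lambda_j-1)$.

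\emph{Every $\nu$ with second moment matrix $C$ has $\KL(\nu\|U)\ge\Delta/(8K_1)$.} Obtain $J$ from $\Sigma-I$ by truncating its eigenvalues to $[-1,1]$. Then $\|J\|\le1$ and $\Delta=\langle J,\Sigma-I\rangle-\frac12\|J\|_F^2$. Let $J'$ have zero diagonal and off-diagonal entries
\[
J'_{ij}=J_{ij}\,\frac{\sin(\pi C_{ij}/2)}{C_{ij}}=J_{ij}\sum_{k\ge0}\frac{(-1)^k(\pi/2)^{2k+1}}{(2k+1)!}\,C_{ij}^{2k}.
\]
Entrywise powers of $C$ are correlation matrices, and entrywise multiplication by a correlation matrix does not increase the operator norm. Hence $\|J'\|\le\sinh(\pi/2)+1\le4$. Also $\|J'\|_F\le2\|J\|_F$ and $\langle J',C\rangle=\langle J,\Sigma-I\rangle$. For $t=1/(8K_1)$, the Gibbs variational principle and (i) give
\[
\KL(\nu\|U)\ge t\langle J',C\rangle-4K_1t^2\|J\|_F^2=t\Delta .
\]

\emph{The distribution $\mu=\mu_{\Sigma,0}$ has $\KL(\mu\|U)=O(\Delta)$.} By continuity we may assume that $\Sigma$ is nonsingular. Let $P$ project onto the span of the eigenvectors with $\lambda_j<1/2$. Its rank $k$ is at most $8\Delta$. Let $\Sigma'$ agree with $\Sigma$ on this span and with $I$ on its complement, and let $\mu'$ be the law of the signs of $\N(0,\Sigma')$. By data processing,
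\[
\KL(\mu\|\mu')\le\tfrac12\sum_{\lambda_j\ge1/2}(\lambda_j-1-\ln\lambda_j)\le\Delta .
\]
The density of $\N(0,\Sigma')$ relative to $\N(0,I)$ has the form $r(Pg)$. The integral of $r$ over the range of $P$ is
\[
\prod_{\lambda_j<1/2}\sqrt{2\pi/(1-\lambda_j)}\le(4\pi)^{k/2}.
\]
Conditioned on its signs, $g\sim\N(0,I)$ has independent coordinates with densities at most $1$. So (ii) gives, for every $x$,
\[
\mu'(x)=2^{-n}\,\E[r(Pg)\mid\sign g=x]\le2^{-n}(K_2\sqrt{4\pi})^k .
\]
Hence $\KL(\mu\|U)=\KL(\mu\|\mu')+\E_\mu\ln(2^n\mu'(x))\le\Delta+8\Delta\ln(K_2\sqrt{4\pi})$.
\end{proof}

\section{Matching bounds for efficient algorithms}

Fix a common threshold $\theta$, and abbreviate $m=m(\theta)$, $c=c(\theta)$, $\kappa=\kappa(\theta)$. The Hermite expansion of $\sign(g-\theta)$ gives
\begin{equation}\label{e:mehler}
C_{ij}=q(\Sigma_{ij}),\qquad q(r)=\sum_{k\ge1}q_kr^k,\quad q_k\ge0,\quad q_1=c^2,\quad\sum_kq_k=1-m^2>c^2 .
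\end{equation}

Our instances have low rank and tiny off-diagonal entries. For such $\Sigma$, the essential constraint on a sample is that it place variance $c^2$ per coordinate in the range of $\Sigma$. If the range contains suitable two-valued vectors, noisy copies of them achieve this, and the noise has entropy rate $\kappa$. If all vectors in the range have nearly Gaussian coordinates, only thresholding achieves it, and almost no entropy remains. We make it hard to tell these cases apart.

\textbf{Preliminaries on label matrices} We write $|\cdot|$ for the Euclidean norm and $\E_v$ for the uniform average over a finite set $V$.

\begin{defn}
A \emph{label matrix} is a rational positive semidefinite matrix $\Gamma$, indexed by $V\times[L]$, whose $L\times L$ diagonal blocks are diagonal matrices of trace one.
\begin{itemize}
\item It is \emph{realizable} if $\Gamma_{va,v'a'}=\Pr[\ell(v)=a,\ \ell(v')=a']$ for some random labeling $\ell:V\to[L]$.
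\item It is \emph{$\tau$-flat} if every $b=(b_v)_{v\in V}$ in its range satisfies $\E_v\|b_v\|_\infty\le\tau(\E_v|b_v|^2)^{1/2}$.
\end{itemize}
\end{defn}

By the PCP theorem there is $\epsilon_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic \citep{petrank}. Call the latter graphs \emph{far}. The following lemma is proved in Section \ref{s:pcp}.

\begin{lem}\label{l:pcp}
For every $\tau>0$ there are a constant $L$ and a polynomial-time algorithm that, given a graph, either correctly reports that it is not 3-colorable or outputs a label matrix $\Gamma$ with $L$ labels. If the graph is 3-colorable, $\Gamma$ is realizable. If the graph is far, $\Gamma$ is $\tau$-flat.
\end{lem}

We turn $\Gamma$ into a correlation matrix as follows. Let $Q\ge4$ be a perfect square, and let $w(z)=\sqrt Q\,(e_z-\one/Q)\in\R^Q$ for $z\in[Q]$. These vectors are rational and span $\one^\perp$. They satisfy $\langle w(z),w(z')\rangle=Q\cdot1[z=z']-1$. For uniform $z$, the vector $w(z)$ is centered and has identity covariance on $\one^\perp$.

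\begin{algorithm}[H]
\caption{From a label matrix to a correlation matrix}\label{a:lift}
\begin{algorithmic}[1]
\STATE Input: a label matrix $\Gamma$ on $V\times[L]$, and integers $Q,D$.
\STATE Set $M=(D|V|)^4$. For each $v\in V$ create a block $B_v$ of $DM$ variables, so that $n=M^{5/4}$.
\STATE For each variable $i$, choose an independent uniform function $f_i:[M]\times[L]\to[Q]$.
\STATE For $t\in[M]$, $i\in B_v$ and $j\in B_{v'}$, set
\[
\Sigma^{(t)}_{ij}=\frac1{Q-1}\sum_{a,a'}\Gamma_{va,v'a'}\,\big\langle w(f_i(t,a)),\,w(f_j(t,a'))\big\rangle .
\]
\STATE Output: $\Sigma=\frac1M\sum_t\Sigma^{(t)}$.
\end{algorithmic}
\end{algorithm}

Each $\Sigma^{(t)}$ is positive semidefinite because $\Gamma\otimes I$ is. It has unit diagonal by the condition on the diagonal blocks of $\Gamma$. So $\Sigma$ is a rational correlation matrix.

Let $\Sigma^{\circ2}$ be the entrywise square of $\Sigma$. Call $\Sigma$ \emph{$\eta$-incoherent} if $\sum_{i\ne j}\Sigma_{ij}^6\le\eta$ and $\Sigma^{\circ2}\succeq(1-\eta)I$.

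\begin{lem}\label{l:incoherent}
For fixed $\eta>0$, the output of Algorithm \ref{a:lift} is $\eta$-incoherent with probability tending to one as $D\to\infty$, uniformly in $\Gamma$.
\end{lem}
\begin{proof}
For $i\ne j$, the entry $\Sigma_{ij}$ is an average of $M$ independent centered variables in $[-1,1]$. Hence $\E\Sigma_{ij}^{2k}=O(M^{-k})$ for fixed $k$, and $\E\sum_{i\ne j}\Sigma_{ij}^6=O(n^2M^{-3})=O(M^{-1/2})$.

Next write
\[
\Sigma^{\circ2}=M^{-2}\sum_t(\Sigma^{(t)})^{\circ2}+(1-1/M)I+Y,
\]
where $Y_{ii}=0$ and $Y_{ij}=2M^{-2}\sum_{t<t'}\Sigma^{(t)}_{ij}\Sigma^{(t')}_{ij}$ for $i\ne j$. The first term is positive semidefinite, so it remains to bound $\|Y\|$. We use $\|Y\|^4\le\tr Y^4=\sum Y_{ij}Y_{jk}Y_{kl}Y_{li}$.

Suppose $i,j,k,l$ are distinct, and expand the four factors. If two consecutive factors use different pairs $\{t,t'\}$, then one of the independent centered arrays belonging to their common index occurs exactly once, linearly. That term has mean zero. So only terms using one pair throughout survive, and the expectation is at most $8M^{-6}$.

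At most $2n^3$ further quadruples contribute. Since $|Y_{ij}|\le\Sigma_{ij}^2+1/M$, each contributes $O(M^{-4})$ by H\"older's inequality. Thus $\E\tr Y^4=O(n^4M^{-6}+n^3M^{-4})=O(M^{-1/4})$. Markov's inequality finishes the proof.
\end{proof}

\textbf{The realizable case} We now build a distribution of high entropy. Noisy two-valued vectors account for the linear term of \eqref{e:mehler}. A second dichotomized Gaussian, mixed in with small weight, accounts exactly for the other terms. We find it by inverting $q$, as in the rounding of \citet{krivine}.

\begin{lem}\label{l:complete}
For every $\epsilon>0$ there are $Q$ and $\eta_0>0$, depending only on $\epsilon$ and $\theta$, with the following property. If $\Gamma$ is realizable and the output $\Sigma$ of Algorithm \ref{a:lift} is $\eta_0$-incoherent, then $H^*(\Sigma,\theta)\ge(\kappa-\epsilon)n$.
\end{lem}
\begin{proof}
For $\rho\in(\sqrt{m^2+c^2},1)$ put $\gamma=1-c^2/(\rho^2-m^2)$ and $\lambda=(1+m/\rho)/2$. Both lie in $(0,1)$. Choose $\rho$ close to the left endpoint, so that $(1-\gamma)\phi(\rho^2)\ge\kappa-\epsilon$ and $\lambda$ is rational. Choose a square $Q$ for which $\lambda Q$ is an integer.

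Define $\nu_1$ as follows. Independently draw a labeling $\ell$ realizing $\Gamma$, a uniform $t\in[M]$, and a uniform function $\sigma:[Q]\to\{-1,1\}$ with exactly $\lambda Q$ positive values. For $i\in B_v$ output
\[
x_i=\xi_i\,\sigma\big(f_i(t,\ell(v))\big),
\]
where the $\xi_i$ are independent signs of mean $\rho$. Conditioning on $(\ell,t,\sigma)$ shows that $H(\nu_1)\ge n\phi(\rho^2)$. For $z,z'\in[Q]$,
\[
\E\sigma(z)=\frac m\rho,\qquad\Cov(\sigma(z),\sigma(z'))=\Big(1-\frac{m^2}{\rho^2}\Big)\frac{\langle w(z),w(z')\rangle}{Q-1}.
\]
So $\nu_1$ has means $m$ and off-diagonal covariances $(\rho^2-m^2)\Sigma_{ij}=c^2\Sigma_{ij}/(1-\gamma)$.

Since $q'(0)=c^2>0$, the function $u(r)=q^{-1}\big((q(r)-c^2r)/\gamma\big)$ is defined and analytic near zero. It satisfies $u(r)=u_2r^2+O(|r|^3)$ with $u_2=q_2/(\gamma c^2)\ge0$. Let $\Sigma'$ have unit diagonal and off-diagonal entries $u(\Sigma_{ij})$. For small $\eta_0$ this is well defined, and
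\[
\Sigma'=I+u_2(\Sigma^{\circ2}-I)+E,\qquad\|E\|_F=O(\sqrt{\eta_0}).
\]
Hence $\Sigma'\succeq(1-u_2\eta_0-O(\sqrt{\eta_0}))I\succeq0$ if $\eta_0$ is small enough. The distribution $\nu_2=\mu_{\Sigma',\theta}$ has means $m$ and off-diagonal covariances $(C_{ij}-c^2\Sigma_{ij})/\gamma$.

The mixture $(1-\gamma)\nu_1+\gamma\nu_2$ therefore has means $m$ and covariance exactly $C$. By concavity its entropy is at least $(1-\gamma)n\phi(\rho^2)$.
\end{proof}

\textbf{Warmup: the constant in Theorem \ref{t:upper} is sharp} By the Sauer--Shelah lemma, the vectors of a $k$-dimensional subspace of $\R^n$ have at most $(en/k)^k$ sign patterns. This already gives an unconditional lower bound.

\begin{obs}\label{o:tight}
For every $\theta$ and $\epsilon>0$ there are arbitrarily large correlation matrices with $H^*(\Sigma,\theta)\ge(\kappa-\epsilon)n$ and $H(\mu_{\Sigma,\theta})=O(n^{4/5}\log n)$.
\end{obs}
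\begin{proof}
Run Algorithm \ref{a:lift} on the $1\times1$ matrix $\Gamma=(1)$, and apply Lemmas \ref{l:incoherent} and \ref{l:complete}. The vector $G-\theta\one$ lies in a fixed subspace of dimension at most $MQ+1=O(n^{4/5})$.
\end{proof}

\subsection{Flat matrices force low entropy}

Fix a rational $\theta$ and $\epsilon>0$. We construct an efficiently computable score on $\{-1,1\}^n$. Every accurate distribution with entropy above $\epsilon n$ has a high average score, while for flat $\Gamma$ no point has a high score.

\textbf{Parameters} Take $Q,\eta_0$ from Lemma \ref{l:complete}, and let $K=(4+2|\theta|)^2$. Choose $0<\omega\le c/2$ so small that $d_0=(2K+2)\omega/c$ satisfies $d_0\le1/2$ and $h(d_0)\le\epsilon/2$. Set
\[
\tau=\frac{\omega^2}{6\sqrt Q},\qquad\delta=\frac{\omega^4}4,\qquad\eta=\min\{\eta_0,\delta^6\}.
\]
Take $L$ from Lemma \ref{l:pcp}. We run Algorithm \ref{a:lift} with $D=D_0|V|^2$, where $D_0$ is a large constant chosen last. The output has polynomial size.

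\textbf{Properties of the random construction} Let $\mathcal W=(\one^\perp)^{[M]\times[L]}$, of dimension $N=ML(Q-1)$. Put $F_i=(w(f_i(t,a)))_{t,a}\in\mathcal W$. These vectors are independent, centered and isotropic, with $|F_i|^2=N$. For $\beta\in\mathcal W$,
\begin{equation}\label{e:sum}
\langle\beta,F_i\rangle=\sum_{t,a}\sqrt Q\,\beta(t,a,f_i(t,a))
\end{equation}
is a sum of independent centered terms, with total variance $|\beta|^2$.

Define the $2$-Lipschitz function
\[
\psi(s)=\max\{|s-\theta|,\ 2\omega-|s-\theta|\}-m(s-\theta).
\]
For $x\in\{-1,1\}$ and $s\in\R$, checking the two values of $x$ gives
\begin{equation}\label{e:pointwise}
(x-m)(s-\theta)\le\psi(s)-2\omega\cdot1[x\ne\sign(s-\theta)].
\end{equation}
Since $\E|g-\theta|=c-m\theta$, we also have
\begin{equation}\label{e:gauss}
\E\psi(g)=c+2\,\E(\omega-|g-\theta|)_+\le c+\omega^2 .
\end{equation}

\begin{lem}\label{l:good}
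If $D_0$ is large enough, then with probability at least $0.9$ the matrix $\Sigma$ is $\eta$-incoherent and, for all $v\in V$ and all unit vectors $\beta\in\mathcal W$,
\begin{align}
\avg_{i\in B_v}\langle\beta,F_i\rangle^2&\le4,\label{e:op}\\
\avg_{i\in B_v}\psi(\langle\beta,F_i\rangle)&\le c+2\omega^2+6\sqrt Q\,\|\beta\|_\infty.\label{e:clt}
\end{align}
\end{lem}
\begin{proof}
Incoherence is Lemma \ref{l:incoherent}.

By \eqref{e:sum} and Hoeffding's lemma, $F_i$ has subgaussian norm $O(\sqrt Q)$. A matrix with $DM$ independent isotropic rows of this kind has norm at most $\sqrt{DM}+O(Q\sqrt N)$, except with probability $2e^{-N}$ \citep[Theorem 4.6.1]{vershynin}. A union bound over $v$ gives \eqref{e:op}.

For \eqref{e:clt} we use the following central limit theorem \citep[Theorem 3.1]{cgs}. A sum of independent centered variables $\xi_j$ of total variance one is within Wasserstein-1 distance $3\sum_j\E|\xi_j|^3$ of $\N(0,1)$. The terms of \eqref{e:sum} are bounded by $\sqrt Q\|\beta\|_\infty$, so \eqref{e:gauss} gives
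\[
\E\psi(\langle\beta,F_i\rangle)\le c+\omega^2+6\sqrt Q\|\beta\|_\infty .
\]
By symmetrization and the contraction principle \citep[Theorem 4.12]{lt}, with independent uniform signs $\varepsilon_i$,
\[
\E\sup_{|\beta|\le1}\Big|\avg_{i\in B_v}\psi(\langle\beta,F_i\rangle)-\E\psi(\langle\beta,F_i\rangle)\Big|
\le8\,\E\Big|\avg_{i\in B_v}\varepsilon_iF_i\Big|\le8\sqrt{LQ/D}.
\]
The probability that this supremum exceeds $\omega^2$ for some $v$ is at most $8\omega^{-2}\sqrt{LQ/D_0}$.
\end{proof}

From now on, fix an outcome with the properties in Lemma \ref{l:good}.

\textbf{The score} On $\mathcal W^V$ use the norm $\|b\|^2=\E_v|b_v|^2$. Let $\mathcal H$ be the subspace of those $b$ for which every slice $b^{t,z}=(b_v(t,a,z))_{v,a}$ lies in the range of $\Gamma$. For $y\in\R^n$ define
\[
T(y)=\max_{b\in\mathcal H,\ \|b\|=1}\ \E_v\avg_{i\in B_v}y_i\langle b_v,F_i\rangle,
\qquad
\zeta(y)=\Big(\E_v\big(\avg_{i\in B_v}y_i\big)^2\Big)^{1/2}.
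\]
Thus $T(y)$ is the norm of the projection of $(\avg_{i\in B_v}y_iF_i)_v$ onto $\mathcal H$. Both $nT^2$ and $n\zeta^2$ are positive semidefinite quadratic forms in $y$. Their operator norms are at most $4$ and $1$ respectively, the first by \eqref{e:op}.

Given $x\in\{-1,1\}^n$, put $y=x-m\one$. Compute a nonzero rational $b=b(x)\in\mathcal H$ such that $b/\|b\|$ attains the maximum defining $T(y)$ to within $\omega^2$. To do so, compute the projection above with $m$ replaced by a fixed nearby rational. If the projection vanishes, use a fixed nonzero rational vector of $\mathcal H$. Define
\[
\hat x_i=\sign\big(\langle b_v,F_i\rangle-\theta|b_v|\big)\qquad(i\in B_v),
\]
and let $d(x)$ be the fraction of coordinates on which $x$ and $\hat x$ differ. The score is
\[
\mathcal S(x)=T(y)^2+c\,\omega\,d(x)-K\zeta(y).
\]
It is bounded by a constant. Since $\theta$ is rational, $\hat x$ can be computed exactly in polynomial time, and $\mathcal S(x)$ can be computed to any fixed accuracy.

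\begin{lem}\label{l:high}
For any label matrix $\Gamma$, if $\nu$ is $\delta$-accurate and $H(\nu)>\epsilon n$, then $\E_\nu\mathcal S\ge c^2+(K+1)\omega^2$.
\end{lem}
\begin{proof}
We bound the three terms in turn.

Let $Z$ be a centered Gaussian vector with covariance $\Gamma\otimes I_M\otimes P_{\one^\perp}/(M(Q-1))$, where $P_{\one^\perp}$ is the projection onto $\one^\perp$. Then $Z\in\mathcal H$ and $\E\|Z\|^2=1$. The vector with coordinates $G_i=\langle Z_v,F_i\rangle$, $i\in B_v$, has law $\N(0,\Sigma)$. Therefore
\[
1=\E\,\E_v\avg_{i\in B_v}G_i\langle Z_v,F_i\rangle\le\E\big[T(G)\|Z\|\big]\le\big(\E\,T(G)^2\big)^{1/2}.
\]
By \eqref{e:bussgang}, $C\succeq c^2\Sigma$. Together with $\delta$-accuracy this gives $\E_\nu T(y)^2\ge c^2-4\delta\ge c^2-\omega^2$.

By \eqref{e:mehler} and incoherence, $|C_{ij}|\le|\Sigma_{ij}|\le\delta$ for $i\ne j$. Hence $\E_\nu\zeta(y)^2\le\frac1{DM}+2\delta\le\omega^4$ for large $D_0$, and so $\E_\nu\zeta(y)\le\omega^2$.

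Finally, $\hat x$ is always the sign pattern of a vector in one fixed subspace of dimension at most $|V|(N+1)\le LQn/D$. For large $D_0$ this gives $H(\hat x)\le\epsilon n/2$. By subadditivity of entropy and concavity of $h$,
\[
\epsilon n<H(x)\le H(\hat x)+\sum_iH(x_i\hat x_i)\le\epsilon n/2+n\,h(\E_\nu d).
\]
Thus $\E_\nu d\ge d_0$. Altogether, $\E_\nu\mathcal S\ge c^2-\omega^2+(2K+2)\omega^2-K\omega^2$.
\end{proof}

\begin{lem}\label{l:low}
If $\Gamma$ is $\tau$-flat, then $\mathcal S(x)\le c^2+K\omega^2$ for every $x\in\{-1,1\}^n$.
\end{lem}
\begin{proof}
Rescale $b=b(x)$ so that $\|b\|=1$. This does not change $\hat x$.

We first transfer flatness to $b$. For independent uniform signs $\varepsilon_{t,z}$, the vector $b'=\sum_{t,z}\varepsilon_{t,z}b^{t,z}$ is in the range of $\Gamma$. Jensen's inequality gives $\E_\varepsilon\|b'_v\|_\infty\ge\|b_v\|_\infty$, and $\E_\varepsilon|b'_v|^2=|b_v|^2$. Hence $\E_v\|b_v\|_\infty\le\tau$.

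Let $d_v$ be the fraction of $B_v$ on which $x$ and $\hat x$ differ, and let $\bar y_v=\avg_{i\in B_v}y_i$. If $b_v\ne0$, apply \eqref{e:pointwise} and \eqref{e:clt} with $\beta=b_v/|b_v|$, and multiply by $|b_v|$:
\[
\avg_{i\in B_v}y_i\langle b_v,F_i\rangle\le|b_v|\big(c-2\omega d_v+2\omega^2+|\theta||\bar y_v|\big)+6\sqrt Q\,\|b_v\|_\infty .
\]
This also holds if $b_v=0$. Average over $v$ and use Cauchy--Schwarz and the choice of $\tau$:
\[
T(y)-\omega^2\le\big(\E_v(c-2\omega d_v)^2\big)^{1/2}+3\omega^2+|\theta|\zeta(y).
\]
Since $0\le2\omega d_v\le c$, we have $\E_v(c-2\omega d_v)^2\le c^2-2c\omega d(x)\le(c-\omega d(x))^2$. So
\[
0\le T(y)\le c-\omega d(x)+r,\qquad r=4\omega^2+|\theta|\zeta(y)\le1+2|\theta| .
\]
Squaring gives
\[
T(y)^2\le c^2-c\,\omega\,d(x)+(3+2|\theta|)r\le c^2-c\,\omega\,d(x)+K(\omega^2+\zeta(y)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hard}]
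Take a graph that is 3-colorable or far. Apply Lemma \ref{l:pcp}, and reject if it reports that the graph is not 3-colorable. Otherwise run Algorithm \ref{a:lift}. With probability at least $0.9$ the conclusions of Lemma \ref{l:good} hold, and we assume they do.

If the graph is 3-colorable, Lemma \ref{l:complete} gives $H^*\ge(\kappa-\epsilon)n$. If it is far, Lemmas \ref{l:high} and \ref{l:low} show that every $\delta$-accurate distribution has entropy at most $\epsilon n$. In particular $H^*\le\epsilon n$. So an algorithm for (a) distinguishes the two cases.

Given a sampler for (b), run it repeatedly on $\Sigma$ within its time bound, replacing any invalid output by $\one$. If the graph is 3-colorable, the mean score is at least $c^2+(K+1)\omega^2$. If it is far, every score is at most $c^2+K\omega^2$. A constant number of samples distinguishes the cases.

Either algorithm thus gives NP $\subseteq$ BPP, which implies NP = RP.
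\end{proof}

\subsection{Label matrices from graph coloring}\label{s:pcp}

It remains to prove Lemma \ref{l:pcp}. The reduction has to output all pairwise marginals of a random satisfying labeling without finding one. We first encode colorings so that these marginals do not depend on the coloring.

\textbf{Hiding the coloring} We work in $\mathbb Z_3$, whose nonzero elements are $\pm1$. Each graph vertex $p$ has three variables $y_{p,1},y_{p,2},y_{p,3}$, and its color is their sum. Each edge $(p,p')$ has its own variables $z_{ij},s_{ij}\in\mathbb Z_3$ and $\sigma_i\in\{\pm1\}$, for $i,j\in\{1,2,3\}$. Abbreviate $z_{0j}=y_{p,j}-y_{p',j}$ and $s_{i4}=s_{i1}$. The edge has ten constraints:
\[
z_{ij}=\sigma_iz_{i-1,j}+s_{ij}-s_{i,j+1}\quad(i,j\in\{1,2,3\}),\qquad z_{31}+z_{32}+z_{33}=1 .
\]
Each constraint involves at most six variables. The row sums $S_i=\sum_jz_{ij}$ satisfy $S_i=\sigma_iS_{i-1}$ and $S_3=1$. So the constraints force $S_0\ne0$, which says that the edge is properly colored. In a far graph, every assignment therefore violates at least an $\epsilon_0/10$ fraction of the constraints.

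For a proper coloring $\chi$, let $\mathcal D_\chi$ be the uniform distribution on satisfying assignments with colors $\chi$. To sample it, first choose the $y$'s uniformly with the prescribed sums. Then, independently for each edge, choose the $s$'s uniformly and the $\sigma$'s uniformly subject to $\sigma_1\sigma_2\sigma_3=\chi(p)-\chi(p')$. The $z$'s are then determined.

\begin{lem}\label{l:zk}
Under $\mathcal D_\chi$, the joint law of the variables of any two constraints does not depend on $\chi$. It equals the corresponding law in the subgraph formed by the one or two edges that own these constraints.
\end{lem}
\begin{proof}
Choose a row $i^*$ and a column $j^*$ that occur in the index $(i,j)$ of neither constraint. The tenth constraint of an edge has no index and excludes nothing.

Given another proper coloring $\chi'$, transform a satisfying assignment as follows. Add $\chi'(p)-\chi(p)$ to $y_{p,j^*}$ for each $p$. In each edge, recompute $z_{ij^*}$ from its constraint for $1\le i<i^*$. The new sum $S_{i^*-1}$ is nonzero, so we can reset $\sigma_{i^*}$ to restore $S_{i^*}=\sigma_{i^*}S_{i^*-1}$. Keeping $s_{i^*1}$, there is then a unique choice of $s_{i^*2},s_{i^*3}$ that satisfies row $i^*$.

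This maps the support of $\mathcal D_\chi$ to that of $\mathcal D_{\chi'}$, and the same procedure from $\chi'$ to $\chi$ is its inverse. It changes no variable of the two constraints. This proves the first claim. The second follows because the sampling procedure, restricted to a subgraph, is the sampling procedure for that subgraph.
\end{proof}

Define $\Gamma_0$, indexed by pairs consisting of a constraint and an assignment satisfying it, by the joint probabilities in these subgraphs. A graph with at most three edges is 3-colorable. So $\Gamma_0$ is defined for every input graph, and each entry is found by a constant-size enumeration. The diagonal blocks of $\Gamma_0$ are diagonal with trace one.

Applying Lemma \ref{l:zk} to subgraphs with three edges also shows that $\Gamma_0$ is \emph{consistent}: if two constraints share a variable, then summing the rows that give this variable a specified value yields the same vector for both constraints.

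If the graph is 3-colorable, $\Gamma_0$ is the second moment matrix of a vector of indicators under $\mathcal D_\chi$. So if $\Gamma_0$ is not positive semidefinite, we report that the graph is not 3-colorable.

\textbf{Smooth repetition} The rest of the proof follows the decoding argument of \citet{grsw} and \citet{brs}.

\begin{proof}[Proof of Lemma \ref{l:pcp}]
Assume $\tau<1$ and $\Gamma_0\succeq0$. For constants $r\le R$ chosen below, output $\Gamma=\Gamma_0^{\otimes R}$. Here $V$ is the set of $R$-tuples of constraints, and a label is a tuple of satisfying assignments. We pad with zero rows and columns to have $L=3^{6R}$ labels. If the graph is 3-colorable, $R$ independent samples from $\mathcal D_\chi$ realize $\Gamma$.

Suppose the graph is far. Choose $v\in V$ uniformly and a uniform set $I\subseteq[R]$ of size $r$. Obtain $u$ from $v$ by replacing the constraint in each position of $I$ by a uniformly chosen variable of it. Let $\pi_{vu}$ be the corresponding restriction of labels. Let $v'$ be a conditionally independent copy of $v$ given $u$. The following four properties hold.
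\begin{enumerate}
\item Each fiber of $\pi_{vu}$ has at most $k=3^{6r}$ elements.
\item Given $v$, two distinct labels have the same restriction with probability at most $r/R$. Indeed, a position where they differ must lie in $I$.
\item For $b$ in the range of $\Gamma$, the sums of $b_v$ and $b_{v'}$ over corresponding fibers of $\pi_{vu}$ and $\pi_{v'u}$ are equal. This follows from the consistency of $\Gamma_0$, applied in each position of $I$.
\item Every labeling $\ell$ has $\Pr[\pi_{vu}(\ell(v))=\pi_{v'u}(\ell(v'))]\le2^{-\gamma_0r}$, for an absolute constant $\gamma_0>0$.
\end{enumerate}
For the fourth property, condition on $I$ and on the constraints outside $I$. The labeling then gives a strategy for the $r$-fold repetition of the constraint-versus-variable game, in which the second prover samples $v'$ privately. The base game has bounded alphabets and value at most $1-\epsilon_0/60$. The bound is then the parallel repetition theorem \citep{raz}.

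Suppose now that some $b$ in the range of $\Gamma$ has $\E_v|b_v|^2=1$ and $\E_v\|b_v\|_\infty>\tau$. Call $v$ \emph{bounded} if $|b_v|\le4/\tau$, and \emph{good} if in addition $\|b_v\|_\infty\ge\tau/4$. Unbounded vertices have probability at most $\tau^2/16$ and contribute at most $\tau/4$ to $\E_v\|b_v\|_\infty$. By Cauchy--Schwarz,
\[
\tau<\E_v\|b_v\|_\infty\le\tau/4+\tau/4+\Pr[v\text{ is good}]^{1/2}.
\]
So $v$ is good with probability at least $\tau^2/4$.

Call a label $a$ \emph{heavy} at $v$ if $|b_v(a)|\ge\tau/(16k)$. A bounded vertex has at most $(64k/\tau^2)^2$ heavy labels. By property 2, if $R$ is large in terms of $r$ and $\tau$, then $\pi_{vu}$ is injective on them except with probability $\tau^2/32$. Thus, with probability at least $\tau^2/8$, the vertex $v$ is good, $v'$ is bounded, and both restrictions are injective on heavy labels.

On this event, take $a$ with $|b_v(a)|\ge\tau/4$. The labels that are not heavy contribute at most $\tau/16$ to any fiber sum. So the sum over the fiber of $a$ has absolute value at least $3\tau/16$. By property 3, the corresponding fiber at $v'$ contains a label $a'$ with $|b_{v'}(a')|\ge\tau/8$.

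Now label each vertex independently by a uniform element of $\{a:|b_v(a)|\ge\tau/8\}$, or arbitrarily if this set is empty. At a bounded vertex the set has at most $2^{10}\tau^{-4}$ elements. The expected agreement in property 4 is therefore at least
\[
\frac{\tau^2}8\cdot\frac{\tau^8}{2^{20}} .
\]
This does not depend on $r$, so it contradicts property 4 when $r$ is large. Hence $\Gamma$ is $\tau$-flat.
\end{proof}

\section{Conclusion}

On the moments it can represent, the dichotomized Gaussian falls short of the maximum entropy by at most $\kappa(\theta)$ bits per variable. This constant is sharp, and no efficient sampler improves it unless NP = RP. The same constant is the entropy rate above which constant-factor approximation becomes possible.

Two quantitative questions remain open. We have not determined the best entropy that can be achieved efficiently at each rate above $\kappa$. We have also not optimized $K_0$ in Theorem \ref{t:multi}. Observation \ref{o:tight} shows that $K_0\ge1/(1-\kappa(0))=1.895\ldots$, and we do not know whether this value suffices.

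\begin{thebibliography}{99}\small

\bibitem[Albanna et~al.(2017)]{albanna}
B.~Albanna, C.~Hillar, J.~Sohl-Dickstein, and M.~DeWeese. Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. \emph{Entropy}, 19, 2017.

\bibitem[Bethge and Berens(2007)]{bb}
M.~Bethge and P.~Berens. Near-maximum entropy models for binary neural representations of natural images. In \emph{NIPS}, 2007.

\bibitem[Bresler et~al.(2014)]{bgs}
G.~Bresler, D.~Gamarnik, and D.~Shah. Hardness of parameter estimation in graphical models. In \emph{NIPS}, 2014.

\bibitem[Bri\"et et~al.(2017)]{brs}
J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017.

\bibitem[Broadbent and Grilo(2020)]{bg}
A.~Broadbent and A.~Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In \emph{FOCS}, 2020.

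\bibitem[Chen et~al.(2011)]{cgs}
L.~Chen, L.~Goldstein, and Q.-M.~Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Crognaletti et~al.(2026)]{crognaletti}
G.~Crognaletti et~al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529, 2026.

\bibitem[Diggavi and Cover(2001)]{dc}
S.~Diggavi and T.~Cover. The worst additive noise under a covariance constraint. \emph{IEEE Transactions on Information Theory}, 47, 2001.

\bibitem[Dwork et~al.(1992)]{dfkns}
C.~Dwork, U.~Feige, J.~Kilian, M.~Naor, and S.~Safra. Low communication 2-prover zero-knowledge proofs for NP. In \emph{CRYPTO}, 1992.

\bibitem[Goemans and Williamson(1995)]{gw}
M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42, 1995.

\bibitem[Gur et~al.(2024)]{gos}
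T.~Gur, J.~O'Connor, and N.~Spooner. A zero-knowledge PCP theorem. arXiv:2411.07972, 2024.

\bibitem[Guruswami et~al.(2016)]{grsw}
V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Transactions on Algorithms}, 12, 2016.

\bibitem[Jaynes(1957)]{jaynes}
E.~Jaynes. Information theory and statistical mechanics. \emph{Physical Review}, 106, 1957.

\bibitem[Khot(2002)]{khot}
S.~Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In \emph{FOCS}, 2002.

\bibitem[Kilian(1988)]{kilian}
J.~Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.

\bibitem[Krivine(1977)]{krivine}
J.-L.~Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris}, 284, 1977.

\bibitem[Kurkin et~al.(2026)]{kurkin}
A.~Kurkin, R.~Molteni, and V.~Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.

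\bibitem[Leake and Vishnoi(2020)]{lv}
J.~Leake and N.~Vishnoi. On the computability of continuous maximum entropy distributions with applications. arXiv:2004.07403, 2020.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li and Risteski(2016)]{lr}
Y.~Li and A.~Risteski. Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. arXiv:1607.03360, 2016.

\bibitem[Macke et~al.(2009)]{macke09}
J.~Macke, P.~Berens, A.~Ecker, A.~Tolias, and M.~Bethge. Generating spike trains with specified correlation coefficients. \emph{Neural Computation}, 21, 2009.

\bibitem[Macke et~al.(2011)]{macke11}
J.~Macke, M.~Opper, and M.~Bethge. Common input explains higher-order correlations and entropy in a simple model of neural population activity. \emph{Physical Review Letters}, 106, 2011.

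\bibitem[Mezghani and Nossek(2012)]{mn}
A.~Mezghani and J.~Nossek. Capacity lower bound of MIMO channels with output quantization and correlated noise. In \emph{ISIT}, 2012.

\bibitem[Montanari(2014)]{montanari}
A.~Montanari. Computational implications of reducing data to sufficient statistics. arXiv:1409.3821, 2014.

\bibitem[Petrank(1994)]{petrank}
E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 4, 1994.

\bibitem[Raz(1998)]{raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem[Rudelson and Vershynin(2013)]{rv13}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[Rudelson and Vershynin(2015)]{rv15}
M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices}, 2015.

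\bibitem[Schneidman et~al.(2006)]{schneidman}
E.~Schneidman, M.~Berry, R.~Segev, and W.~Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. \emph{Nature}, 440, 2006.

\bibitem[Singh and Vishnoi(2014)]{sv}
M.~Singh and N.~Vishnoi. Entropy, optimization and counting. In \emph{STOC}, 2014.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wainwright and Jordan(2008)]{wj}
M.~Wainwright and M.~Jordan. Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning}, 1, 2008.

\end{thebibliography}
\end{document}
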